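# Trade-offs of Generalized Lower Bound Q-learning via a Single Comparison Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized self-imitation learning mixes a one-step backup, an uncorrected $n$-step backup and a thresholded $n$-step backup. The main theorem of Tang (2020) bounds the contraction rate of this mixture and places its fixed point between that of an unthresholded mixture and the optimal Q-function. We prove the whole theorem from one comparison inequality and one application of the operator to each of the two bounds. The proof dispenses with the auxiliary optimality operator of the original argument, and so avoids two false inequalities used to analyze that operator. It also covers the parameters $\beta=1$, $\alpha>0$, which the original fixed point statement leaves out.

## 1 Introduction

Multi-step off-policy evaluation in reinforcement learning (RL) must balance speed against accuracy. Operators with importance corrections have the right fixed point [1], while uncorrected $n$-step operators contract quickly to a biased one [2]. Lower bound Q-learning [3] and self-imitation learning (SIL) [4] accept an uncorrected target only when it exceeds the current estimate.

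Tang [5] introduced an operator that combines one-step, uncorrected and lower bound updates. His main result [5, Theorem 2] gives its contraction rate and two-sided bounds on its fixed point. The only proof we know is the original one, which treats the rate, the lower bound and the upper bound by three separate arguments. The last of these builds a second nonlinear operator and identifies its fixed point through a third operator.

**Main idea.** We apply the classical monotonicity method of dynamic programming [6, 7] directly to Tang's operator $\mathcal F$. Since $u+[v-u]_+=\max(u,v)$, the threshold preserves order, and for scalars $d\ge0$,
$$Q\le Q'+d\quad\Longrightarrow\quad \mathcal FQ\le \mathcal FQ'+\kappa d,$$
where $\kappa$ is the claimed rate. This makes $\mathcal F$ both contractive and monotone. It then suffices to observe that $\mathcal F$ moves the claimed lower bound up and the claimed upper bound down.

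- **Lower bounds.** Section 3 records the $n$-step bound that motivates the operator, with one discount factor corrected. The main proof does not use it.
- **Trade-off.** Section 4 states the main theorem. Appendix B contains the complete proof.
- **Examples.** Section 5 shows that both fixed point bounds can be attained, and that the steps we discard from the original proof do not hold as written.

## 2 Background

Fix a Markov decision process (MDP) with finite state and action sets $\mathcal X,\mathcal A$, reward $r$, transition kernel $p$ and discount $\gamma\in(0,1)$. As in [5], Q-functions are vectors in $\mathbb R^{\mathcal X\times\mathcal A}$. Inequalities and maxima are entrywise, a scalar stands for a constant vector, and $[u]_+=\max(u,0)$.

### 2.1 Bellman operators

For a policy $\nu$, with $x'\sim p(\cdot\mid x,a)$ and $a'\sim\nu(\cdot\mid x')$, set
$$\mathcal T^\nu Q(x,a)=r(x,a)+\gamma\,\mathbb E[Q(x',a')],\qquad \mathcal T^*Q(x,a)=r(x,a)+\gamma\,\mathbb E[\max_b Q(x',b)].$$
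The optimal Q-function $Q^*=Q^{\pi^*}$ satisfies Bellman's equation $\mathcal T^*Q^*=Q^*$ [8]. Expectations preserve order, and an average is at most a maximum. Hence, for every policy $\nu$ and scalar $d$,
$$Q\le Q'+d\quad\Longrightarrow\quad\mathcal T^\nu Q\le\mathcal T^\nu Q'+\gamma d,\tag{1}$$
$$Q\le Q^*\quad\Longrightarrow\quad\mathcal T^\nu Q\le\mathcal T^\nu Q^*\le\mathcal T^*Q^*=Q^*.\tag{2}$$

### 2.2 Contraction rate

The contraction rate of an operator $\mathcal T$ is
$$\Gamma(\mathcal T)=\sup_{Q\ne Q'}\frac{\|\mathcal TQ-\mathcal TQ'\|_\infty}{\|Q-Q'\|_\infty}.$$
We use Banach's fixed point theorem: if $\Gamma(\mathcal T)<1$, then $\mathcal T$ has exactly one fixed point, and $\mathcal T^kQ$ converges to it for every $Q$.

### 2.3 Maximum entropy RL

This subsection is needed only for Theorem 1. Let $c\ge0$, let $\mathcal H^\nu(x)$ be the entropy of $\nu(\cdot\mid x)$, and put
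$$\mathcal T^\nu_{\rm ent}Q(x,a)=\mathcal T^\nu Q(x,a)+\gamma c\,\mathbb E[\mathcal H^\nu(x')].$$
The added term does not depend on $Q$, so by (1) this is a monotone $\gamma$-contraction. Its fixed point is the maximum entropy Q-function $Q^\nu_{\rm ent}$. The optimal one satisfies the soft Bellman equation $Q^*_{\rm ent}=\max_\nu\mathcal T^\nu_{\rm ent}Q^*_{\rm ent}$ [9].

## 3 Generalized Lower Bounds

Generalized SIL trains the critic toward the following quantity whenever it exceeds the critic's estimate.

**Theorem 1** ([5, Theorem 1], corrected; proof in Appendix A). *For all policies $\pi,\mu$, all $n\ge1$ and all $(x_0,a_0)$,*
$$Q^*_{\rm ent}(x_0,a_0)\ \ge\ \mathbb E_\mu\Big[\sum_{t=0}^{n-1}\gamma^t\big(r_t+\gamma c\,\mathcal H^\mu(x_{t+1})\big)+\gamma^nQ^\pi_{\rm ent}(x_n,a_n)\Big].\tag{3}$$

The case $c=0$ is the bound for standard RL [5, Lemma 1]. For $t\ge1$, the formula printed in [5] discounts $\mathcal H^\mu(x_{t+1})$ by $\gamma^t$ instead of $\gamma^{t+1}$. Section 5 shows that the extra factor is necessary.

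## 4 Trade-offs of Generalized Self-Imitation Learning

### 4.1 The operators

Fix a target policy $\pi$, a behavior policy $\mu$, an integer $n\ge1$ and weights $\alpha,\beta\in[0,1]$. The uncorrected $n$-step operator is $\mathcal U=(\mathcal T^\mu)^{n-1}\mathcal T^\pi$. Its thresholded version sends $Q$ to $Q+[\mathcal UQ-Q]_+=\max(Q,\mathcal UQ)$. The operator called $\mathcal T^{\alpha,\beta}_{n,\rm sil}$ in [5] is therefore
$$\mathcal FQ=(1-\beta)\,\mathcal T^\pi Q+(1-\alpha)\beta\,\max(Q,\mathcal UQ)+\alpha\beta\,\mathcal UQ.\tag{4}$$

Let $\lambda=(1-\alpha)\beta$ be the weight of the threshold. When $\lambda<1$, grouping the other two terms gives
$$\mathcal FQ=(1-\lambda)\,\mathcal MQ+\lambda\max(Q,\mathcal UQ),\qquad \mathcal M=\eta\mathcal T^\pi+(1-\eta)\mathcal U,\qquad \eta=\frac{1-\beta}{1-\beta+\alpha\beta}.\tag{5}$$

### 4.2 Contraction rate and fixed point

**Theorem 2** ([5, Theorem 2]; proof in Appendix B). *Let $\kappa=(1-\beta)\gamma+(1-\alpha)\beta+\alpha\beta\gamma^n$.*

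- **Contraction rate.** *We have $\Gamma(\mathcal F)\le\kappa$. If $(1-\alpha)\beta<1$, and in particular if $\beta<1$, then $\kappa<1$. If $\alpha>\frac{1-\gamma}{1-\gamma^n}$ and $\beta>0$, then $\kappa<\gamma$.*
- **Fixed point bias.** *If $(1-\alpha)\beta<1$, then $\mathcal F$ and $\mathcal M$ have unique fixed points $\tilde Q^{\alpha,\beta}$ and $Q_\eta$ respectively, and*
$$Q_\eta\ \le\ \tilde Q^{\alpha,\beta}\ \le\ Q^*.$$

In [5], $Q_\eta$ is written $Q^{\eta\pi+(1-\eta)\mu^{n-1}\pi}$, and all conclusions after $\Gamma(\mathcal F)\le\kappa$ are stated for $\beta<1$. We add two remarks on scope.

- The rate cannot be improved in any MDP (Appendix C). In particular, $\mathcal F$ is not a contraction at the only excluded pair, $(\alpha,\beta)=(0,1)$.
- Finiteness is inessential. The proof applies unchanged to bounded measurable Q-functions on general spaces, provided $r$ and the solution $Q^*$ of Bellman's equation are bounded and measurable.

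## 5 Examples

**The fixed point bounds.** Take one state, actions $a\in\{0,1\}$ and reward $r(a)=a$. Let $\gamma=\frac12$, $n=2$, $\alpha=\frac34$ and $\beta=\frac47$. The weights in (4) are then $\frac37,\frac17,\frac37$, and $\eta=\frac12$. Let $\pi$ always play $1$ and $\mu$ always play $0$. For a scalar $z$,
$$\mathcal T^\pi(r+z)=r+\tfrac{1+z}2,\qquad\mathcal U(r+z)=r+\tfrac{1+z}4.$$
At $z=\frac35$ these equal $r+\frac45$ and $r+\frac25$, so both $\mathcal M$ and $\mathcal F$ fix $r+\frac35$. Thus
$$Q_\eta=\tilde Q^{\alpha,\beta}=r+\tfrac35\ <\ r+1=Q^\pi=Q^*.$$
The lower bound is attained. The example also shows that the "positive bias" of [5] must be measured from $Q_\eta$, since the fixed point can lie below $Q^\pi$. The upper bound is attained in any MDP when $\pi=\mu=\pi^*$, because then $\mathcal FQ^*=Q^*$.

**The discarded steps.** For the upper bound, Appendix B of [5] introduces
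$$\tilde HQ=(1-\beta)\mathcal T^*Q+(1-\alpha)\beta\max(Q,\mathcal UQ)+\alpha\beta(\mathcal T^*)^nQ.$$
It then uses the assertions that $(\mathcal T^*)^iQ\ge Q$ and $\tilde HQ\ge Q$ for every $Q$ and every $i\ge1$. Both fail at $Q=Q^*+1$, where the left sides are $Q^*+\gamma^i$ and $Q^*+\kappa$. The side claim $\mathcal T^\pi\tilde Q^{\alpha,\beta}\le\tilde Q^{\alpha,\beta}$, made in the argument for the lower bound, fails in the example above.

**The entropy discount.** Take one state, two actions, zero rewards and $c>0$. Let $\pi=\mu$ be uniform, which is optimal, and put $h=c\log2$. Then $Q^\pi_{\rm ent}=Q^*_{\rm ent}=\gamma h/(1-\gamma)$. For $n=2$, the lower bound printed in [5] equals
$$2\gamma h+\gamma^2Q^*_{\rm ent}=Q^*_{\rm ent}+\gamma(1-\gamma)h>Q^*_{\rm ent},$$
whereas (3) holds with equality.

## 6 Further Discussion of Related Work

**The original proof.** The operator, the constant $\kappa$ and the two bounds are Tang's [5]. So are the ideas of estimating the three terms of (4) separately and of dropping the threshold to compare with $\mathcal M$. His route to the upper bound can be repaired by showing that $\tilde H$ is a monotone contraction that dominates $\mathcal F$ and fixes $Q^*$. That repair repeats the analysis for a second nonlinear operator. In our proof, the estimate that gives the rate also gives monotonicity, and both bounds follow from the same limit. No fixed point equation is rearranged, and no auxiliary operator is constructed.

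**Monotone contractions.** The general technique is not new. Deriving contraction from order and constant shifts is due to Blackwell [6]. Bounding the fixed point of a monotone contraction by a vector that it moves up or down is standard from the work of Denardo [7]; see also [10]. Our contribution is the reduction of Theorem 2 to these two ideas, both of which are carried out in full in Appendix B.

**Other multi-step operators.** Wang et al. [11, Theorem 1] show that averages of uncorrected multi-step optimality operators have fixed points below $Q^*$. Ghanem and Ghogho [12, Theorem 2(d)] show the same for an expectile $n$-step operator under deterministic dynamics. Both works observe, as we do, that their operator does not increase $Q^*$. Neither of these results involves the term $\max(Q,\mathcal UQ)$ or the lower bound $Q_\eta$.

## 7 Conclusion

Once its threshold is written as a maximum, the generalized SIL operator satisfies a one-sided inequality that makes it a monotone contraction. Its iterates increase from $Q_\eta$ and decrease from $Q^*$ to a common limit, which gives the full trade-off theorem.

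## Appendix A. Proof of Theorem 1

This is the induction of [5] in operator form. By monotonicity and the soft Bellman equation, every $\mathcal T^\nu_{\rm ent}$ maps the closed set $\{Q:Q\le Q^*_{\rm ent}\}$ into itself. The set therefore contains $Q^\pi_{\rm ent}=\lim_k(\mathcal T^\pi_{\rm ent})^kQ^*_{\rm ent}$. Hence it also contains $(\mathcal T^\mu_{\rm ent})^nQ^\pi_{\rm ent}$, which is the right side of (3). ∎

## Appendix B. Proof of Theorem 2

**Contraction rate.** Suppose $Q\le Q'+d$ with $d\ge0$. By (1), the vectors $\mathcal T^\pi Q$, $\mathcal UQ$ and $\max(Q,\mathcal UQ)$ exceed their counterparts at $Q'$ by at most $\gamma d$, $\gamma^nd$ and $d$ respectively. Adding with the weights in (4) gives
$$\mathcal FQ\le\mathcal FQ'+\kappa d.$$
Taking $d=0$ shows that $\mathcal F$ is monotone. Taking $d=\|Q-Q'\|_\infty$, and then exchanging $Q$ and $Q'$, shows that $\Gamma(\mathcal F)\le\kappa$. The two claims about $\kappa$ follow from
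$$1-\kappa=(1-\beta)(1-\gamma)+\alpha\beta(1-\gamma^n),\qquad \gamma-\kappa=\beta\big[\alpha(1-\gamma^n)-(1-\gamma)\big].$$

**Fixed point bias.** Let $(1-\alpha)\beta<1$. Banach's theorem gives the unique fixed point $\tilde Q^{\alpha,\beta}$. It also gives $Q_\eta$, because $\mathcal M$ is the operator (4) with parameters $(1,1-\eta)$.

By (5), $\mathcal FQ_\eta=(1-\lambda)Q_\eta+\lambda\max(Q_\eta,\mathcal UQ_\eta)\ge Q_\eta$. By (2), both $\mathcal T^\pi Q^*$ and $\mathcal UQ^*$ are at most $Q^*$, so the convex combination (4) gives $\mathcal FQ^*\le Q^*$.

Since $\mathcal F$ is monotone, $\mathcal F^kQ_\eta$ is nondecreasing in $k$ and $\mathcal F^kQ^*$ is nonincreasing. Therefore
$$Q_\eta\ \le\ \lim_{k\to\infty}\mathcal F^kQ_\eta\ =\ \tilde Q^{\alpha,\beta}\ =\ \lim_{k\to\infty}\mathcal F^kQ^*\ \le\ Q^*.\qquad∎$$

## Appendix C. An additional theoretical result

**Proposition 3.** *In every MDP, and for all $\pi,\mu,n,\alpha,\beta$, we have $\Gamma(\mathcal F)=\kappa$.*

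*Proof.* For a constant vector $z$ we have $\mathcal Uz=\mathcal U0+\gamma^nz$, which is at most $z$ for all large $z$. For such $z$ the maximum in (4) equals $z$, so $\mathcal F(z+1)-\mathcal F(z)=\kappa$ in every entry. Hence $\Gamma(\mathcal F)\ge\kappa$, and Theorem 2 gives the reverse inequality. ∎
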